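# End-User Privacy in Reinforcement Learning from Human Feedback via Gaussian Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference data for aligning language models contain the prompts of real users. Private gradient methods protect these prompts with noise proportional to the gradient norm of a whole response. We show that much of this noise is unnecessary, because the randomness that generates the responses can replace it. From any autoregressive model we construct a vector that is exactly Gaussian whatever the prompt, and whose product with one sign estimates the gradient. Only the sign needs protection.

We determine the minimax suboptimality gap of KL-regularized alignment under end-user differential privacy. Up to logarithms, it is $\eta(d/n+d^2/(kn^2\varepsilon^2))$ with a trusted server and $\eta d^2/(kn\varepsilon^2)$ without one, where $k\le d$ is an effective response length. Any method that treats the responses as fixed data, as tuple-level privacy does, loses the entire factor $k$. Separations persist at constant $\varepsilon$, and for sparse rewards without a trusted server the sample complexity improves exponentially.

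## 1 Introduction

In reinforcement learning from human feedback (RLHF), a user writes a prompt $x$, a reference policy $\pi_0$ produces two responses $a,a'$, and the user reports a preference $y$. A reward model fitted to such tuples determines the aligned policy. Prompts often contain medical, legal or financial details, so protecting the label alone does not protect the person who wrote them.

Cho and Sun (2026) ask what differential privacy (DP) should protect in this pipeline and where it should enter. They identify the end user as the party to protect, and seek a design that exploits the structure of RLHF. Their solution makes reward learning private with respect to the tuple $(x,a,a',y)$ and obtains the policy by post-processing. Its noise is calibrated to the largest norm of a per-example gradient.

Two of the four entries of a tuple, however, are not chosen by the user. They are drawn from a known distribution using many fresh random bits, which suggests using those bits as privacy noise. The obstacle is that the distribution depends on the prompt. The gradients generated by two prompts can have disjoint supports, so a gradient can identify its prompt however random it is.

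We remove this obstacle by letting privacy enter at the sampling of the responses. The user sees exactly the same response distribution as before.

### 1.1 Our Contributions

- **Methodology.** We give a gradient estimator whose privacy holds for every generator, prompt and labeling behavior (Theorem 3). Its noise is calibrated to the spectral norm of a matrix of per-token influences. When tokens influence different directions, the whole prompt is protected at the noise level of a single token. The estimator also applies to policy gradients.

- **Theory.** We prove matching upper and lower bounds for end-user privacy, and stronger lower bounds for tuple-level privacy on the same models (Theorems 6 and 9). Table 1 gives the rates. We also treat nonconvex reward classes (Theorem 7) and the regime with fewer users than parameters (Theorem 10).

| | Tuple-level (lower bound) | End-user (minimax rate) |
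|---|---|---|
| Central | $\frac dn+\frac{d^2}{n^2\varepsilon^2}$ | $\frac dn+\frac{d^2}{k\,n^2\varepsilon^2}$ |
| Local | $\frac{d^2}{n\varepsilon^2}$ | $\frac{d^2}{k\,n\varepsilon^2}$ |

*Table 1. Suboptimality gap divided by the regularization parameter $\eta\le1$, for $n$ users, dimension $d$ and effective response length $k$. Rates are capped at 1 and omit logarithms.*

### 1.2 Related Work

**Private alignment.** Label privacy leaves the prompt unprotected (Chowdhury et al., 2024). In that setting, Jiang et al. (2026) randomize only the scalar that multiplies a public gradient direction. Our direction depends on the private prompt, and we make its law public. Taking the user as the privacy unit is standard in reinforcement learning (Vietri et al., 2020). Our central definition is that of He and Zhou (2025), whose private policy gradient calibrates noise to the full gradient norm.

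**Privacy from hidden randomness.** Secret sampling of coordinates or time slots amplifies privacy (Chen et al., 2023; Feldman and Shenfeld, 2025). Closest in spirit is *The Price of Joint Differential Privacy in Bandits* (arXiv:2612.44592), where hiding a user's arm improves the minimax regret for small $\varepsilon$ but not for constant $\varepsilon$. Proposition 8 is an amplification result of this kind. Jain et al. (2026) use sampling randomness at inference time, which protects individual responses rather than the trained model.

**Techniques.** Releasing a random direction with a biased sign is a standard local mechanism for fixed vectors (Duchi et al., 2018; Asi et al., 2022). Padding a martingale to deterministic quadratic variation is classical (Dvoretzky, 1972). Coupling response bits with hidden variables is used in watermarking (Christ et al., 2024), and van Handel (2025) proves that Gaussian couplings exist for all subgaussian vectors. Our lower bounds adapt the private Assouad method (Acharya et al., 2021), local contraction arguments (Duchi et al., 2018) and fingerprinting (Bun et al., 2017; Cai et al., 2023). Theorem 7 uses exponential weights on quadratic surrogates, as in van Erven and Koolen (2016).

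### 1.3 Paper organization and notation

Section 2 gives definitions, Section 3 the method, Section 4 the rates and Section 5 the limitations. Proofs are in the Supplementary Materials.

Norms are Euclidean or spectral, $\sigma$ is the sigmoid, and $\Phi$ is the standard normal distribution function. Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1)$, $\ell=\log(48/\delta)$ and $\tau=\tanh(\varepsilon/2)$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log(nd/\delta)$ and the constants $\mu,C,\beta$ of Section 4.

## 2 Preliminaries

### 2.1 Reinforcement Learning from Human Feedback

Prompts and responses range over finite sets whose sizes play no role. The policy $\pi_0$ and the features $\phi(x,a)\in\mathbb R^d$ are public.

A *user* is a pair $(x,f)$, where $f(a,a')\in[0,1]$ is the probability of preferring $a$ to $a'$. A *session* draws $a,a'$ independently from $\pi_0(\cdot\mid x)$ and then $y\sim\mathrm{Bernoulli}(f(a,a'))$. Write $\xi=\phi(x,a)-\phi(x,a')$.

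For a prompt distribution $d_0$ and a true reward $\langle\theta^*,\phi\rangle$, the value of a policy is
$$V_\eta(\pi)=\mathbb E_{x\sim d_0}\big[\mathbb E_{a\sim\pi(\cdot|x)}\langle\theta^*,\phi(x,a)\rangle-\eta^{-1}\mathrm{KL}(\pi(\cdot|x)\,\|\,\pi_0(\cdot|x))\big].$$
With $\pi_\theta\propto\pi_0e^{\eta\langle\theta,\phi\rangle}$, the suboptimality gap is
$$\Delta_\eta(\pi)=V_\eta(\pi_{\theta^*})-V_\eta(\pi)=\eta^{-1}\mathbb E_x\mathrm{KL}(\pi(\cdot|x)\,\|\,\pi_{\theta^*}(\cdot|x)).\tag{1}$$
The population Bradley–Terry loss $\mathcal L(\theta)=\mathbb E[\log(1+e^{\langle\theta,\xi\rangle})-y\langle\theta,\xi\rangle]$ has gradient $\mathbb E[w\xi]$, where $w=\sigma(\langle\theta,\xi\rangle)-y\in[-1,1]$.

### 2.2 Differential Privacy

Two laws $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$, and vice versa. A *protocol* interacts with $n$ users. From each it learns only the prompt and the label of at most one pair, which it may choose in any way.

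**Definition 1 (End-user privacy).** A protocol is *centrally* $(\varepsilon,\delta)$-private if replacing one user by any other leaves the law of its releases $(\varepsilon,\delta)$-close. It is *locally* $\varepsilon$-private if the users take turns, each interacts on their own device and publishes one message, and, given the earlier messages, the laws of that message for any two users are $(\varepsilon,0)$-close.

*Tuple-level* privacy first runs the sessions and then imposes the same conditions with the tuples as fixed inputs. It implies end-user privacy by averaging over the session.

Both notions limit every inference about a user's prompt and preferences, including inferences through responses that the trained model might reproduce. Only tuple-level privacy covers an observer who already holds the responses from the target's own session. Theorem 9 determines what covering that observer costs.

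## 3 Proposed Method

### 3.1 Motivation: Randomness in the Responses

Suppose that $\xi$ were $\mathcal N(0,I_d)$ for every prompt. Its norm would be about $\sqrt d$, so norm-based calibration would add variance $d/\varepsilon^2$ to each coordinate. Yet the user would control only the scalar $w$. We now reduce any autoregressive generator to this case.

In this section $\xi$ may be any vector-valued function of $(x,a,a')$ with $\mathbb E[\xi\mid x]=0$. Encode $(a,a')$ as bits $B_1,\dots,B_H$, for example by writing each token in binary and padding. Set
$$p_h=\mathbb P(B_h=1\mid x,B_{<h}),\qquad v_h=\mathbb E[\xi\mid x,B_{<h},B_h=1]-\mathbb E[\xi\mid x,B_{<h},B_h=0].$$
Terms with $p_h\in\{0,1\}$ are taken to be zero below. The Doob decomposition is
$$\xi=\sum_h(B_h-p_h)v_h.\tag{2}$$

Generate the bits from independent standard normals by $B_h=\mathbf 1\{Z_h>z_h\}$, where $z_h=\Phi^{-1}(1-p_h)$. If the responses were sampled earlier, draw the $Z_h$ afterwards from their conditional law. Define the *influence vectors* and the *influence matrix*
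$$u_h=\frac{p_h(1-p_h)}{\Phi'(z_h)}\,v_h,\qquad Q^\circ=\sum_hu_hu_h^\top .$$

Fix a budget $K>0$. Going through $h=1,\dots,H$, reset $u_h$ to zero whenever adding $u_hu_h^\top$ would raise the norm of the running sum above $K^2$. No reset occurs if $Q^\circ\preceq K^2I$. With the resulting vectors and an independent $Z\sim\mathcal N(0,I_d)$, put
$$S=\sum_hu_hZ_h,\qquad Q=\sum_hu_hu_h^\top,\qquad G=S+(K^2I-Q)^{1/2}Z .$$

**Lemma 2 (Gaussian completion).** *For every prompt, $G\sim\mathcal N(0,K^2I)$ exactly, and $\mathbb E[SS^\top]=\mathbb EQ$. If $Q^\circ\preceq K^2I$ almost surely, then $\mathbb E[S\mid x,a,a',y]=\xi$.*

### 3.2 Proposed Framework: Protecting One Sign

> **Algorithm 1. Private gradient by Gaussian completion**
>
> **Input:** $m$ fresh users, a budget $K$, and a function assigning a weight $w\in[-1,1]$ to each tuple.
>
> Run each session and compute $w_i,S_i,Q_i,G_i$.
>
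> **Local version.** User $i$ draws a sign $b_i$ with mean $\tau w_i$ and publishes $b_iG_i$. Return $\hat g=(m\tau)^{-1}\sum_ib_iG_i$.
>
> **Central version.** Draw signs $b_i$ with means $w_i$, a variable $\zeta=3(\ell+\mathrm{Lap}(1))/\varepsilon$, and a fresh $Z\sim\mathcal N(0,I_d)$. Set
> $$\Lambda=\Big\|\sum_iQ_i\Big\|+K^2\Big(\zeta_++\frac{100\ell}{\varepsilon^2}\Big).$$
> Release
> $$\hat g=\frac1m\Big[\sum_ib_iS_i+\Big(\Lambda I-\sum_iQ_i\Big)^{1/2}Z\Big].$$

The central version subtracts the covariance that the responses already supply. One Gaussian then completes all users at once.

**Theorem 3 (Privacy and accuracy of the framework).**

*(a) For every $\pi_0$, $\xi$, $K$ and weight function, the two versions are locally $\varepsilon$-private and centrally $(\varepsilon,\delta)$-private for end users, respectively. This remains true if all other users' sessions are revealed, and under adaptive calls on disjoint batches.*

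*(b) Suppose the users are i.i.d. and $Q^\circ\preceq K^2I$ almost surely. Then $\mathbb E\hat g=\mathbb E[w\xi]$ and $\mathrm{Cov}(\hat g)\preceq\nu I$, where*
$$\nu_{\rm loc}=\frac{5K^2}{m\varepsilon^2},\qquad\nu_{\rm cen}=\frac{2\|\mathbb EQ\|}{m}+\frac{K^2(\log d+106\ell)}{m^2\varepsilon^2}.$$

Norm-based calibration has $\sup\|\xi\|^2$ where these bounds have $K^2$. For $H$ fair bits with orthonormal $v_h$, the former is $H/4$ and the latter is $\pi/8$.

**Remark 4 (Policy gradients and computation).** Suppose responses are drawn from a differentiable policy and $\xi$ is the gradient of their log-probability. Then (2) holds with $v_h=\nabla\operatorname{logit}p_h$, which backpropagation computes. Taking $w$ to be a bounded reward gives a private policy gradient in the model of He and Zhou (2025). For general features, $v_h$ can be estimated by rollouts. Estimation error never affects privacy, whose proof only needs $u_h$ to be chosen before $Z_h$ is drawn.

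**Remark 5 (Other couplings).** Our upper bounds use only the conclusions of Lemma 2, which other pairs $(S,Q)$ also satisfy when $Q\preceq K^2I$.

- For symmetric $\xi$, take $S=\sqrt{\pi/2}\,|Z'|\,\xi$ and $Q=\frac\pi2\xi\xi^\top$, with a fresh standard normal $Z'$. This recovers norm-based calibration.
- Corollary 1.2 of van Handel (2025) states the following. If $X$ is centered and $\mathbb P(|\langle v,X\rangle|>t)\le2e^{-t^2/2}$ for all unit $v$ and $t\ge0$, then $X=c\,\mathbb E[G'\mid X]$ for some standard Gaussian $G'$ and a universal $c$. So if $\xi=\Gamma_x^{1/2}X$ given $x$, one may take $S=c\Gamma_x^{1/2}G'$ and $Q=c^2\Gamma_x$. This needs no token structure, but it is not constructive.

## 4 Theoretical Analysis

We return to $\xi=\phi(x,a)-\phi(x,a')$. The following assumptions are used only for accuracy.

**Assumption 1 (i.i.d. users and realizability).** Prompts are i.i.d. from an unknown $d_0$, and $f=\sigma(\langle\theta^*,\xi\rangle)$. The parameter $\theta^*$ lies in a known compact subset $\Theta$ of the unit ball.

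**Assumption 2 (Non-degeneracy).** $\nabla^2\mathcal L(\theta)\succeq\mu I$ on $\operatorname{conv}\Theta$.

**Assumption 3 (Coverage).** $\mathbb E_x\mathrm{Cov}_{\pi_\theta(\cdot|x)}(\phi)\preceq CI$ on $\operatorname{conv}\Theta$.

**Assumption 4 (Effective response length).** $\mathbb EQ^\circ\preceq\beta I$, and $Q^\circ\preceq K^2I$ almost surely, where $K^2=\beta d/k$ and $k\in[1,d]$.

Assumptions 1–3 follow, after rescaling, from those of Cho and Sun (2026). Assumption 4 defines $k$. The expected trace of $Q^\circ$ is of order $d$, so $k$ is an effective rank. It is of order $H$ when the $H$ influence vectors are nearly orthogonal and of comparable length. Different prompts may influence entirely different subspaces.

### 4.1 Upper Bound on the Suboptimality Gap

**Theorem 6 (Upper bound).** *Suppose Assumptions 1–4 hold, $\Theta$ is convex, and $1\le T:=\lceil(\beta/\mu)\log n\rceil\le n$. Run $T$ steps of projected gradient descent on $\mathcal L$ with step size $1/\beta$, using Algorithm 1 on disjoint batches of size $m=\lfloor n/T\rfloor$. The last iterate $\hat\theta$ satisfies*
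$$\mathbb E\Delta_\eta(\pi_{\hat\theta})\le\frac{\eta C}2\Big(\frac4n+\frac{d\nu}{\mu\beta}\Big)=\begin{cases}\widetilde O\Big(\dfrac{\eta d}n+\dfrac{\eta d^2}{kn^2\varepsilon^2}\Big)&\text{central},\\[3mm]\widetilde O\Big(\dfrac{\eta d^2}{kn\varepsilon^2}\Big)&\text{local}.\end{cases}$$
*The gap is also always at most $2\eta C$.*

The local messages are Gaussian up to sign, so they can exploit any structure in $\Theta$. Let $N(r)$ be the smallest size of an $r$-net contained in $\Theta$.

**Theorem 7 (Arbitrary reward classes).** *Suppose Assumptions 1–4 hold, with $\Theta$ not necessarily convex. For every $r\ge0$, some locally $\varepsilon$-private end-user protocol satisfies*
$$\mathbb E\Delta_\eta(\pi_{\hat\theta})\le\frac{\eta C}\mu\Big(\frac{\beta r^2}8+\frac{10K^2\log N(r)}{\mu n\varepsilon^2}\Big).$$

For $K=O(1)$ this is the classical non-private entropy rate (Yang and Barron, 1999) at sample size $n\varepsilon^2$. The ambient dimension does not appear.

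With a trusted server, second moments already give a gain, and influence vectors need not be computed.

**Proposition 8 (Amplification for ordinary noisy gradients).** *Suppose $\|\xi\|\le L$ and $\mathbb E[\xi\xi^\top\mid x]\preceq\kappa I$ for every prompt. Releasing $\sum_iw_i\xi_i+\mathcal N(0,\varsigma^2I)$ is centrally $(\varepsilon,\delta)$-private for end users if $\varsigma^2\ge\ell\max\{L^2,\,36^2\kappa/\varepsilon^2\}$.*

If $L^2=O(\beta d)$, $\kappa=\beta d/k$ and $\mathbb E\xi\xi^\top\preceq\beta I$, the proof of Theorem 6 then gives the same central rate for $n\ge d$. Unlike Algorithm 1, this mechanism always needs noise of at least $L$.

### 4.2 Minimax Lower Bound on the Suboptimality Gap

The lower bounds allow arbitrary output policies. The end-user bounds also allow arbitrary adaptive choices of the displayed pairs.

**Theorem 9 (Minimax lower bound).** *Let $(\mu,C,\beta)=(\sigma'(7),1,4)$. There is a universal $c>0$ for which the following hold.*

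*(a) For every $d$ and $k\in[1,d]$, there is a model with convex $\Theta$ satisfying Assumptions 1–4 on which*
$$\sup_{\theta^*\in\Theta}\mathbb E\Delta_\eta(\hat\pi)\ge c\,\eta\min\{1,\eta^{-2},\mathcal R\}.$$
*Here $\mathcal R$ is the entry of Table 1 for the privacy notion that the protocol satisfies. The central entries assume $\delta\le\varepsilon$ for end users and $\delta\le1/(48n)$ for tuples.*

*(b) For $k=d\ge2$ and $\eta\le1$, there is a model with $\Theta=\{e_1,\dots,e_d\}$ satisfying Assumptions 1–4 on which every local tuple-level protocol with $n\le d/(100\varepsilon^2)$ has worst-case expected gap at least $c\eta$.*

**Proof sketch.** Changing one coordinate of $\theta^*$ can be simulated by replacing a small fraction of the users, which gives the end-user bounds. An accurate estimate must also correlate with the realized responses. Tuple-level privacy forbids this correlation, while end-user privacy permits it. □

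### 4.3 Rate-optimality

Theorems 6 and 9 match up to logarithms for all $n$, $d$, $k$, $\varepsilon\le1$ and $\eta\le1$. In both trust models, the sampling randomness is worth a factor $\sqrt k$ in $\varepsilon$.

- **Trusted server.** Privacy is negligible once $n\gtrsim d/(k\varepsilon^2)$. Cho and Sun (2026) display the rate $\eta d/n+\eta d/(n\varepsilon)^2$, treating their feature bound $L$ and least eigenvalue $\lambda$ as constants. Since $\lambda\le4L^2/d$, those constants carry further powers of $d$. With dimension-free constants, that rate is impossible at the tuple level. End-user privacy attains it when $k\asymp d$.

- **No trusted server.** When $k\asymp d$, the rate is $\eta d/(n\varepsilon^2)$. This is the order obtained when only labels are randomized (Chowdhury et al., 2024), so protecting the prompt costs nothing extra in rate. On the model of Theorem 9(b), Theorem 7 reaches any fixed multiple of $\eta$ with $O(\varepsilon^{-2}\log d)$ users. Tuple-level privacy needs $\Omega(d/\varepsilon^2)$.

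When $n\le d$, the gap cannot be made small, and the relevant quantity is the improvement $\mathrm{Imp}(\pi)=V_\eta(\pi)-V_\eta(\pi_0)$ over the reference policy.

**Theorem 10 (Pre-asymptotic regime).** *Let $n\le d$ and $\eta\le1$. Suppose that Assumptions 1–4 hold, $0\in\Theta$, $\mathbb E\xi\xi^\top=2I$, and $\mathbb E[|\langle\theta,\xi\rangle|\,\xi\xi^\top]\preceq8I$ on $\Theta$. Some central end-user protocol has, under every prior with $\mathbb E\|\theta^*\|^2\ge1/3$,*
$$\mathbb E\,\mathrm{Imp}(\hat\pi)\ge\widetilde\Omega\Big(\eta\min\Big\{\frac nd,\frac{kn^2\varepsilon^2}{d^2}\Big\}\Big).$$
*The model of Theorem 9(a) with the uniform prior meets these conditions. On it, every central tuple-level protocol has*
$$\mathbb E\,\mathrm{Imp}(\hat\pi)\le\frac{\eta n^2\varepsilon^2}{2d^2}+4n\delta.$$

At $\varepsilon=1$ and $\delta=\eta/d^2$, the improvement is therefore larger by a factor $\widetilde\Omega(\min\{k,d/n\})$.

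## 5 Discussion and Conclusion

Cho and Sun (2026) asked whether the structure of RLHF permits a better private design. The fact that the learner samples the responses is such a structure, and it changes the minimax rate. Their decoupling remains useful: once the reward is learned by Algorithm 1, every policy derived from it is private.

The results have several limitations.

- The responses must really be sampled from the stated generator, and the target's own session must stay confidential.
- Each session is used once, because its randomness is spent in that use.
- The local version requires generation on the user's device.
- We have not measured $k$ for real language models. An overestimate of $k$ causes bias through the reset rule, but cannot weaken privacy.

# Supplementary Materials

## A Proofs

We use $(e^\varepsilon-1)^2\le3\varepsilon^2$ and $\tau^{-2}\le5/\varepsilon^2$ for $\varepsilon\le1$. Since $\sigma'\le1/4$, we also have
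$$\mathrm{KL}\big(\mathrm{Bernoulli}(\sigma(s))\,\|\,\mathrm{Bernoulli}(\sigma(t))\big)\le(s-t)^2/8.\tag{3}$$

### A.1 Proof of Lemma 2

Fix $x$ and $t\in\mathbb R^d$. Each $u_h$, including its reset, is determined by $Z_{<h}$. Hence
$$M_h=\exp\Big(\sum_{j\le h}\big(\mathrm i\langle t,u_j\rangle Z_j+\tfrac12\langle t,u_j\rangle^2\big)\Big)$$
is a bounded martingale with mean one. Integrating out $Z$ gives
$$\mathbb Ee^{\mathrm i\langle t,G\rangle}=\mathbb Ee^{\mathrm i\langle t,S\rangle-t^\top(K^2I-Q)t/2}=e^{-K^2\|t\|^2/2}\,\mathbb EM_H=e^{-K^2\|t\|^2/2}.$$
Orthogonality of martingale increments gives $\mathbb ESS^\top=\mathbb EQ$.

A bit string determines all the thresholds $z_h$. Given the bits, the $Z_h$ are therefore independent normals restricted to half-lines, and
$$\mathbb E[Z_h\mid x,B]=\frac{\Phi'(z_h)(B_h-p_h)}{p_h(1-p_h)}.$$
The label is conditionally independent of the $Z_h$. Without resets, (2) gives $\mathbb E[S\mid x,a,a',y]=\xi$. □

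### A.2 Proof of Theorem 3

**Step 1. A Gaussian with an arbitrary sign.** Let $G\sim\mathcal N(0,K^2I)$, let $b$ be a sign with any dependence on $G$, and put $\bar b(g)=\mathbb E[b\mid G=g]$. By symmetry of $G$, every bounded $F$ satisfies
$$\mathbb EF(bG)=\mathbb E\big[F(G)(1+\psi_0(G))\big],\qquad\psi_0(g)=\tfrac12\big(\bar b(g)-\bar b(-g)\big).\tag{4}$$
In the local version, $|\psi_0|\le\tau$. By Lemma 2, the reference law in (4) is the same for all users. The likelihood ratio between two users is thus at most $(1+\tau)/(1-\tau)=e^\varepsilon$.

**Step 2. Smoothing the sign.** Now assume only $|\psi_0|\le1$. Let $W\sim\mathcal N(0,\varsigma^2I)$ be independent, with $\varsigma^2=98K^2\ell/\varepsilon^2$, and put $\rho=K/\sqrt{K^2+\varsigma^2}$. By (4) and Gaussian conditioning, $(bG+W)/\sqrt{K^2+\varsigma^2}$ has density $1+\psi$ relative to $\mathcal N(0,I)$, where
$$\psi(z)=\mathbb E\,\psi_0\big(K(\rho z+\sqrt{1-\rho^2}\,Z')\big),\qquad Z'\sim\mathcal N(0,I).$$
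This function is odd and bounded by one. Its gradient is $\frac\rho{\sqrt{1-\rho^2}}\mathbb E[\psi_0(\cdots)Z']$, which has norm at most $K/\varsigma$.

Let $t=\tanh(\varepsilon/6)\ge\varepsilon/7$. By Lemma 12, the set $\{|\psi|>t\}$ has Gaussian measure at most $2e^{-\ell}$. For two joint laws of $(b,G)$, the density ratio is at most $(1+t)/(1-t)=e^{\varepsilon/3}$ outside the union of two such sets. Both densities are at most 2, so this union has probability at most $8e^{-\ell}=\delta/6$. The two laws of $bG+W$ are therefore $(\varepsilon/3,\delta/6)$-close.

**Step 3. Central privacy.** Fix $i$ and condition on all variables of the other users in the batch. Put $A=\sum_{j\ne i}Q_j$. Define a hybrid release by replacing $\Lambda$ with
$$\Lambda'=\|A\|+K^2(\zeta_++100\ell/\varepsilon^2).$$
Both $\Lambda$ and $\Lambda'$ exceed $\|A+Q_i\|$, so both releases are well defined.

Condition also on user $i$'s session and sign. We have $0\le\|A+Q_i\|-\|A\|\le K^2$. The Laplace variable $\zeta$ has scale $3/\varepsilon$, and $\mathbb P(\zeta<0)=\delta/96$. Hence $\Lambda$ and $\Lambda'$ are $(\varepsilon/3,(1+e^{1/3})\delta/96)$-close. By post-processing and averaging, the real and hybrid releases are $(\varepsilon/3,\delta/6)$-close.

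In the hybrid, condition on $\zeta$ instead. The noise covariance is
$$(K^2I-Q_i)+\varsigma^2I+\big[(\Lambda'-K^2-\varsigma^2)I-A\big].$$
The bracket is positive semidefinite and does not depend on user $i$. Multiplying a fresh Gaussian by $b_i$ does not change its conditional law. So the hybrid $m\hat g$ is distributed as $b_iG_i+W$ plus an independent term that does not depend on user $i$.

By Lemma 2 and Step 2, the hybrids for two users are $(\varepsilon/3,\delta/6)$-close. Chaining the three comparisons gives $(\varepsilon,\delta)$-closeness, because $1+e^{1/3}+e^{2/3}<6$.

With disjoint batches, earlier releases do not depend on user $i$, and later ones are post-processing. This proves (a).

**Step 4. Accuracy.** Lemma 2 gives $\mathbb E[wG]=\mathbb E[wS]=\mathbb E[w\xi]$, so both versions are unbiased. Locally, $\mathrm{Cov}(\hat g)\preceq K^2I/(m\tau^2)$. Centrally, the two terms of $\hat g$ are uncorrelated, so
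$$m^2\mathrm{Cov}(\hat g)\preceq m\,\mathbb EQ+\big((\mathbb E\Lambda)I-m\,\mathbb EQ\big)=(\mathbb E\Lambda)I.$$
Finally, $\mathbb E\zeta_+\le6\ell/\varepsilon$, and Lemma 11 gives $\mathbb E\|\sum_iQ_i\|\le2m\|\mathbb EQ\|+K^2\log d$. □

### A.3 Proof of Theorem 6

For $\pi=\pi_\theta$, the divergence in (1) is a Bregman divergence of the log-partition function, whose Hessian is $\eta^2\mathrm{Cov}_{\pi_\theta}(\phi)$. Assumption 3 therefore gives
$$\Delta_\eta(\pi_\theta)\le\tfrac12\eta C\|\theta-\theta^*\|^2\qquad(\theta\in\operatorname{conv}\Theta).\tag{5}$$
Lemma 2 and Jensen's inequality give $\mathbb E\xi\xi^\top\preceq\mathbb EQ$. Hence $\mu I\preceq\nabla^2\mathcal L\preceq\beta I/4$ on $\operatorname{conv}\Theta$. Also $\nabla\mathcal L(\theta^*)=0$.

An exact gradient step thus contracts the distance to $\theta^*$ by a factor $1-\mu/\beta$. By Theorem 3(b) and nonexpansiveness of the projection, $E_t=\mathbb E\|\theta_t-\theta^*\|^2$ satisfies
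$$E_{t+1}\le(1-\mu/\beta)E_t+d\nu/\beta^2,\qquad E_0\le4.$$
So $E_T\le4/n+d\nu/(\mu\beta)$. Apply (5) and $m\ge n/(2T)$. □

### A.4 Proof of Theorem 7

Let $\vartheta$ range over an $r$-net of size $N(r)<\infty$. Put $\gamma=\mu\tau^2/(2K^2)$ and $c=\gamma\mu/2=\gamma^2K^2/\tau^2$, and start from weights $\omega_1\equiv1$.

At step $t$, let $\theta_t$ maximize $\sum_\vartheta\omega_t(\vartheta)e^{-c\|\vartheta-\theta\|^2}$ over $\theta\in\mathbb R^d$. Write $\tilde\omega_t(\vartheta)=\omega_t(\vartheta)e^{-c\|\vartheta-\theta_t\|^2}$. Stationarity gives
$$\sum_\vartheta\tilde\omega_t(\vartheta)(\theta_t-\vartheta)=0,\tag{6}$$
so $\theta_t\in\operatorname{conv}\Theta$. Obtain $\hat g_t$ at $\theta_t$ from user $t$ by the local version with $m=1$. Update
$$\omega_{t+1}(\vartheta)=\tilde\omega_t(\vartheta)e^{X_\vartheta},\qquad X_\vartheta=\gamma\langle\hat g_t,\theta_t-\vartheta\rangle .$$
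Output $\hat\theta=n^{-1}\sum_t\theta_t$.

Given the past, $|X_\vartheta|$ is the absolute value of a centered normal with variance $s^2=c\|\vartheta-\theta_t\|^2$. We have $e^X\le X+2\cosh X-1$ and
$$\mathbb E[2\cosh X_\vartheta-1]=2e^{s^2/2}-1\le e^{s^2}.$$
The linear terms cancel by (6), so $\sum_\vartheta\omega_t(\vartheta)$ is a supermartingale.

Let $\vartheta^\circ$ be a net point within $r$ of $\theta^*$. Jensen's inequality, unbiasedness and strong convexity give
$$\begin{aligned}\log N(r)\ge\mathbb E\log\omega_{n+1}(\vartheta^\circ)&=\gamma\sum_t\mathbb E\big[\langle\nabla\mathcal L(\theta_t),\theta_t-\vartheta^\circ\rangle-\tfrac\mu2\|\theta_t-\vartheta^\circ\|^2\big]\\&\ge\gamma n\,\mathbb E\big[\mathcal L(\hat\theta)-\mathcal L(\vartheta^\circ)\big].\end{aligned}$$
Moreover, $\mathcal L(\vartheta^\circ)-\mathcal L(\theta^*)\le\beta r^2/8$ and $\frac\mu2\|\hat\theta-\theta^*\|^2\le\mathcal L(\hat\theta)-\mathcal L(\theta^*)$. Apply (5). □

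### A.5 Proof of Proposition 8

Condition on the other users and set $V=w_i\xi_i/\varsigma$. Then $\|V\|^2\le1/\ell$ and $\mathbb EVV^\top\preceq s^2I$, where $s=\varepsilon/(36\sqrt\ell)$. The density of $V+Z$ relative to $Z\sim\mathcal N(0,I)$ is
$$F(z)=\mathbb E_Ve_V(z),\qquad e_V(z)=e^{\langle V,z\rangle-\|V\|^2/2}.$$
Cauchy–Schwarz and $\ell\ge2$ give
$$\|\nabla F(z)\|=\|\mathbb E_V[Ve_V(z)]\|\le s\,(\mathbb E_Ve_V(z)^\ell)^{1/\ell}.$$
Also $\mathbb E_Ze_V(Z)^\ell=e^{\ell(\ell-1)\|V\|^2/2}\le e^{\ell/2}$. Lemma 12 yields $\|F-1\|_{L^\ell}\le\frac\pi2\sqrt{e\ell}\,s\le\varepsilon/12$.

Let $F'$ be the density for another user, and put $X=|F-1|+e|F'-1|$. Then $\|X\|_{L^\ell}\le\varepsilon/3$ and $F-e^\varepsilon F'\le X-\varepsilon$. Therefore
$$\mathbb E(F-e^\varepsilon F')_+\le\varepsilon^{1-\ell}\,\mathbb EX^\ell\le3^{-\ell}\le\delta.\qquad\square$$

### A.6 Proof of Theorem 9

**Step 1. Hard instance construction.** Let $q=\lfloor d/k\rfloor\ge d/(2k)$. Partition the coordinates into blocks $J_1,\dots,J_q$ of size at most $\lceil d/q\rceil\le2d/q$, with coordinate projections $P_x$.

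Prompts are uniform on $\{1,\dots,q\}$, and responses are uniform sign strings of length $\lceil d/q\rceil$. The vector $\phi(x,a)$ places $\sqrt q$ times the first $|J_x|$ signs on $J_x$ and vanishes elsewhere. Take $\Theta=[-d^{-1/2},d^{-1/2}]^d$.

Each relevant bit has $v_h=\pm2\sqrt q\,e_j$ and $u_h=\sqrt{\pi/8}\,v_h$. So $Q^\circ=\pi qP_x$, and Assumption 4 holds with $\beta=4$. Under $\pi_\theta$ the signs are independent with means $\tanh(\eta\sqrt q\,\theta_j)$, so Assumption 3 holds with $C=1$. Also $\mathbb E\xi\xi^\top=2I$ and $\|\xi\|_1\le4d$.

Given $x$, any $U=\langle v,\xi\rangle$ is a Rademacher sum, so $\mathbb EU^4\le3(\mathbb EU^2)^2$. For $\theta\in\Theta$, the conditional variance of $\langle\theta,\xi\rangle$ is at most 4, so $\mathbb P(|\langle\theta,\xi\rangle|>7)<1/12$. By Cauchy–Schwarz, this event carries at most half of $\mathbb EU^2$. Averaging over $x$ gives $v^\top\nabla^2\mathcal L(\theta)v\ge\sigma'(7)\|v\|^2$, which is Assumption 2.

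**Step 2. From the gap to estimation.** For $j\in J_x$, let $\hat a_j$ be the mean of the corresponding sign under $\hat\pi(\cdot\mid x)$. Relative entropy to a product law dominates the sum of the marginal relative entropies. By (1) and Pinsker's inequality, when the truth is $\theta$,
$$\Delta_\eta(\hat\pi)\ge\frac1{2\eta q}\sum_j\big(\hat a_j-\tanh(\eta\sqrt q\,\theta_j)\big)^2.\tag{7}$$
Put $r_0=\min\{1,1/\eta\}/\sqrt d$, so that $\eta\sqrt q\,r_0\le1$. Let $\hat\theta_j\in[-r_0,r_0]$ minimize $|\hat a_j-\tanh(\eta\sqrt q\,\hat\theta_j)|$. Since $(\tanh')^2\ge1/6$ on $[-1,1]$,
$$\Delta_\eta(\hat\pi)\ge\frac\eta{12}\|\hat\theta-\theta\|^2\qquad(\theta\in[-r_0,r_0]^d).\tag{8}$$

**Step 3. End-user bounds.** Let $r\le r_0$, and let $\theta,\theta'\in\{\pm r\}^d$ differ in one coordinate. Their preference logits differ at only one prompt, and there by at most $4r\sqrt q$. We find conditions under which the output laws are within total variation $1/2$.

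*Any protocol.* The expected number of labels at that prompt is at most $n/q$. By (3) and the chain rule, the relative entropy between the protocol's views is at most $2nr^2$. So $r^2\le1/(4n)$ suffices.

For the private bounds, put $\omega=r\sqrt q\le1$. At the affected prompt, the preference functions satisfy $|f-f'|\le\omega$. Define $f_0=\min(f,f')/(1-|f-f'|)$. Then
$$(1-\omega)f_0\le\min(f,f'),\qquad(1-\omega)(1-f_0)\le1-\max(f,f').$$
So $f=(1-\omega)f_0+\omega f_1$ and $f'=(1-\omega)f_0+\omega f_2$ for some $[0,1]$-valued $f_1,f_2$.

Each user answers at most once, so replacing a preference function by a random one with the same mean does not change the protocol's law. We may therefore regard the users under $\theta$ and $\theta'$ as i.i.d. from two laws within total variation $t=\omega/q=r/\sqrt q$.

*Central.* Replacing one user changes the output law by at most $1-e^{-\varepsilon}+\delta\le2\varepsilon$ in total variation. Coupling the users bounds the total change by $2n\varepsilon t$. So $r^2\le q/(16n^2\varepsilon^2)$ suffices.

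*Local.* Given the history, the two message laws satisfy $|P(E)-P'(E)|\le t(e^\varepsilon-1)P'(E)$ for all $E$. Their $\chi^2$-divergence, and hence their relative entropy, is at most $3\varepsilon^2t^2$. By the chain rule, $r^2\le q/(6n\varepsilon^2)$ suffices.

In each case take the largest admissible $r\le r_0$. Lemma 13 and (8) give both end-user entries of Table 1, and the term $d/n$ for all protocols.

**Step 4. Tuple-level bounds.** Let $\theta$ be uniform on $[-r_0,r_0]^d$. Tuple $i$ has score $s_i=(y_i-\sigma(\langle\theta,\xi_i\rangle))\xi_i$, with $\mathbb E_\theta s_i=0$ and $\mathbb E_\theta s_is_i^\top\preceq I/2$. Put $D=\operatorname{diag}(1-\theta_j^2/r_0^2)$. For any bounded estimator $\hat\theta$ and $\alpha\in\{0,1\}$, integration by parts gives
$$\mathbb E\langle\hat\theta,\theta\rangle=\sum_j\mathbb E\Big[\frac{r_0^2-\theta_j^2}2\,\partial_j\mathbb E_\theta\hat\theta_j\Big]=\frac{r_0^2}2\sum_i\mathbb E\langle D(\hat\theta-\alpha\theta),s_i\rangle.\tag{9}$$
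Write $\mathcal E_\alpha^2=\mathbb E\|\hat\theta-\alpha\theta\|^2$ and $M=4d\sup\|\hat\theta-\alpha\theta\|_\infty$.

*Central.* Fix $\theta$ and $i$. Let $X$ be the $i$th inner product in (9). Let $X'$ be the same quantity when the estimator is run with an independent copy of tuple $i$. These variables are $(\varepsilon,\delta)$-close and bounded by $M$. Integrating their tails gives
$$\mathbb EX\le\mathbb EX'+(e^\varepsilon-1)\mathbb E|X'|+2\delta M.$$
By independence, $\mathbb EX'=0$ and $\mathbb EX'^2\le\frac12\mathbb E_\theta\|\hat\theta-\alpha\theta\|^2$. Averaging over $\theta$ gives
$$\mathbb E\langle\hat\theta,\theta\rangle\le r_0^2\,n\,(\varepsilon\mathcal E_\alpha+\delta M).\tag{10}$$

Take the estimator from Step 2 and $\alpha=1$, so that $M\le8d$. With $R^2=\mathbb E\|\theta\|^2=dr_0^2/3$, the left side of (10) is at least $R^2-R\mathcal E_1$. For $\delta\le1/(48n)$, the $\delta$ term is at most $R^2/2$. Thus
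$$\mathcal E_1\ge\frac{R^2}{2(R+r_0^2n\varepsilon)}\ge\frac14\min\Big\{R,\frac d{3n\varepsilon}\Big\}.$$

*Local.* Given $\theta$, let $\bar s_i$ be the conditional mean of $s_i$ given the first $i$ messages. Later messages carry no further information about tuple $i$, so we may replace $s_i$ by $\bar s_i$ in (9).

The posterior density of tuple $i$ relative to its prior lies in $[e^{-\varepsilon},e^\varepsilon]$. Hence
$$\|\bar s_i\|\le(e^\varepsilon-1)\sup_{\|v\|=1}\mathbb E_\theta|\langle v,s_i\rangle|\le2\varepsilon.$$
The $\bar s_i$ are martingale differences, so (9) is at most $r_0^2\sqrt n\,\varepsilon\,\mathcal E_1$. The preceding bound on $\mathcal E_1$ therefore holds with $\sqrt n\,\varepsilon$ in place of $n\varepsilon$. With (8), this completes (a).

**Step 5. Sparse rewards.** Use Step 1 with $q=1$ and $\Theta=\{e_1,\dots,e_d\}$. The variance of $\langle\theta,\xi\rangle$ is at most 2 on $\operatorname{conv}\Theta$, so the assumptions hold as before.

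Let $\mathbb P_j$ denote the law of the messages under $e_j$, and $\mathbb P_0$ their law under fair-coin labels. Relative to fair-coin labels, a tuple has density $1+F_j$ under $e_j$, where $F_j=(2y-1)\tanh(\xi_j/2)$. These functions are centered, orthogonal and bounded by one.

Given the history, a message $Y$ has likelihood ratio $1+\mathbb E_0[F_j\mid Y]\ge e^{-\varepsilon}$. The posterior density of the tuple is within $e^\varepsilon-1$ of one, so Bessel's inequality gives $\sum_j\mathbb E_0[F_j\mid Y]^2\le3\varepsilon^2$. Bounding relative entropy by $\chi^2$-divergence and using the chain rule,
$$\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le9n\varepsilon^2.$$

For $n\le d/(100\varepsilon^2)$, the average total variation between $\mathbb P_0$ and $\mathbb P_j$ is below $1/4$. So $\arg\max_i\hat a_i$ equals the true index with average probability at most $1/d+1/4\le3/4$. When it does not, (7) is at least $\tanh^2(\eta)/(4\eta)\ge\eta/8$. □

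### A.7 Proof of Theorem 10

**Upper bound.** Run the central version once, at $\theta=0$ with $m=n$, and set $\hat\theta=-\gamma\hat g$. The policy $\hat\pi$ draws $a,a'$ from $\pi_0$ and returns $a$ with probability $\sigma(\langle\hat\theta,\xi\rangle)$, and otherwise $a'$.

Since $|\sigma(t)-\frac12-\frac t4|\le t^2/20$, its gain in reward is
$$\mathbb E_\xi\big[(\sigma(\langle\hat\theta,\xi\rangle)-\tfrac12)\langle\theta^*,\xi\rangle\big]\ge\tfrac12\langle\hat\theta,\theta^*\rangle-\tfrac25\|\hat\theta\|^2.$$
Choosing by a fair coin gives $\pi_0$. By data processing and (3), the average relative entropy to $\pi_0$ is therefore at most $\|\hat\theta\|^2/4$. Hence
$$\mathrm{Imp}(\hat\pi)\ge\tfrac12\langle\hat\theta,\theta^*\rangle-\|\hat\theta\|^2/\eta.$$

We have $\langle-\nabla\mathcal L(0),\theta^*\rangle\ge\mu\|\theta^*\|^2$ and $\|\nabla\mathcal L(0)\|\le1/2$. Theorem 3(b) gives
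$$\mathbb E\,\mathrm{Imp}(\hat\pi)\ge\frac{\gamma\mu}6-\frac{\gamma^2(1+d\nu_{\rm cen})}\eta.$$
The same inequality holds with $\bar\nu$ in place of $\nu_{\rm cen}$, where $\bar\nu$ replaces $\|\mathbb EQ\|$ by $\beta$. The choice $\gamma=\eta\mu/(12(1+d\bar\nu))$ then gives $\eta\mu^2/(144(1+d\bar\nu))$. For $n\le d$, this is the claimed rate.

**Tuple-level bound.** In the model of A.6, Cauchy–Schwarz given $x$ yields $\mathbb E[|\langle\theta,\xi\rangle|\xi\xi^\top]\preceq4\sqrt3\,I$. The uniform prior has $\mathbb E\|\theta\|^2=1/3$. So the conditions of the theorem hold.

For any policy, put $\check\theta=\hat a/(\eta\sqrt q)$. The entropy bound used for (7), now relative to $\pi_0$, gives
$$\mathrm{Imp}(\hat\pi)\le\eta\big(\langle\check\theta,\theta\rangle-\tfrac12\|\check\theta\|^2\big).$$
Apply (10) to $\check\theta$ with $\alpha=0$, $r_0^2=1/d$ and $M\le4d/\eta$. Then
$$\mathbb E\,\mathrm{Imp}(\hat\pi)\le\eta\Big(\frac{n\varepsilon}d\mathcal E_0-\frac12\mathcal E_0^2\Big)+4n\delta\le\frac{\eta n^2\varepsilon^2}{2d^2}+4n\delta.\qquad\square$$

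## B Supporting Lemmas

**Lemma 11 (Tropp, 2015, Theorem 5.1.1).** *If $Q_1,\dots,Q_m$ are independent $d\times d$ matrices with $0\preceq Q_i\preceq K^2I$, then*
$$\mathbb E\Big\|\sum_iQ_i\Big\|\le(e-1)\Big\|\sum_i\mathbb EQ_i\Big\|+K^2\log d.$$

**Lemma 12 (Gaussian concentration; see Pisier, 1986, Chapter 2).** *Let $Z\sim\mathcal N(0,I_d)$ and let $F$ be smooth and integrable. For $p\ge2$,*
$$\|F(Z)-\mathbb EF(Z)\|_{L^p}\le\tfrac\pi2\sqrt p\,\big(\mathbb E\|\nabla F(Z)\|^p\big)^{1/p}.$$
*If $F$ is $s$-Lipschitz, then $\mathbb P(|F(Z)-\mathbb EF(Z)|>t)\le2e^{-t^2/(2s^2)}$.*

**Lemma 13 (Assouad).** *Suppose the laws of $\hat\theta$ at any two adjacent points of $\{\pm r\}^d$ are within total variation $1/2$. Then $\max_\theta\mathbb E_\theta\|\hat\theta-\theta\|^2\ge dr^2/4$.*

*Proof.* Under the uniform prior, each coordinate of $\hat\theta$ has the wrong sign with probability at least $1/4$. A wrong sign costs at least $r^2$. □
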